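# Causal Coverage of the CLR and LM Confidence Sets with Weak Instruments and Treatment Effect Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** With heterogeneous treatment effects, the conditional likelihood ratio (CLR) and Lagrange multiplier (LM) tests overreject as tests of the TSLS estimand. The LIML estimand on which they are centered can also fall outside the range of the local average treatment effects (LATEs). This paper shows that both tests nevertheless keep an exact causal guarantee. In the Gaussian weak-instrument limit of the LATE model, for any number and strength of instruments, the LM confidence set contains a convex average of LATEs with probability at least $1-\alpha$. The same holds for the CLR set if it is replaced by the real line whenever its half-width and the spread of the LATEs, both measured as angles, sum to a right angle or more. With a binary treatment, no replacement is needed when the length of the interval and the spread of the LATEs sum to at most four residual standard deviations of the outcome. The right angle is sharp. Below it, CLR attains a many-instrument power envelope that procedures valid for the TSLS estimand cannot in general attain. We also treat covariates, heteroskedasticity and estimated variances.

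## 1 Introduction

Suppose a researcher has several possibly weak instruments, each of which may identify a different local average treatment effect. Let $\mathcal H$ be the convex hull of these effects. We study confidence sets $\mathcal C$ such that

$$
\mathbb P[\mathcal C\cap\mathcal H\neq\emptyset]\ \geq\ 1-\alpha. \tag{1}
$$

We call this property *causal coverage*. It says that the reported set contains a nonnegatively weighted average of LATEs. For example, if no complier group benefits from treatment, the probability of reporting only positive values is at most $\alpha$. With constant effects, (1) is ordinary coverage.

Covering the two-stage least squares (TSLS) estimand is one way to obtain (1), and it is the stronger requirement, since it fixes the weights in advance. The usual argument for that estimand, however, is that it lies in $\mathcal H$. Its particular weights are rarely of interest.

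The standard weak-instrument procedures appear to offer no such guarantee. Vestre (2026) shows that the CLR test of Moreira (2003) and the LM test of Kleibergen (2002) and Moreira can reject the true TSLS estimand with probability tending to one. Kolesár (2013) shows that the limited information maximum likelihood (LIML) estimand, to which the CLR set shrinks, can lie outside $\mathcal H$. Recent work has therefore replaced these tests with new tests for TSLS-type estimands.

This paper proves that the standard tests have causal coverage, in the case of CLR up to a sharp boundary. Let $h$ be the residual standard deviation of the outcome, given treatment and instruments, divided by the residual standard deviation of the treatment. Let $R$ be the length of $\mathcal H$ and $L$ the length of the CLR set. Our main theorem implies

$$
\mathbb P\big[\mathcal C_{\rm CLR}\cap\mathcal H=\emptyset\ \text{ and }\ R(R+2L)<4h^2\big]\ \leq\ \alpha . \tag{2}
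$$

This holds exactly in the weak-instrument limit experiment, for every number of instruments, first stage, degree of endogeneity and level. The condition in (2) is met whenever $R+L\le 2h$. With a binary treatment, $2h$ is at least four residual standard deviations of the outcome.

We prove four further results.

1. The boundary in the main theorem cannot be moved at any point.
2. The LM set has causal coverage with no condition on $R$. A version of this result allows covariates and arbitrary heteroskedasticity.
3. With many instruments, heterogeneity costs no local power up to the boundary, where CLR is optimal, and has a positive cost beyond it. Inference on the TSLS estimand pays this cost whenever there is endogeneity.
4. A feasible CLR set has uniform asymptotic causal coverage across weak and strong instruments.

The main proof has three steps. Monotonicity of treatment implies a quadratic inequality on the reduced form and first stage. In suitable coordinates, this inequality compares the lengths of the means of two independent normal vectors, and constant effects correspond to parallel means. A reflection argument then shows that parallel means are least favorable.

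**Literature.** The starting point is Vestre (2026). That paper shows that the covariance matrix has Kronecker form in the weak-instrument limit of the LATE model. It also writes the TSLS hypothesis as a comparison of two lengths, which it tests in two steps. We use both ideas, the second for a different quadratic form.

Ding and Yap (2026) construct tests for the TSLS estimand under general heteroskedasticity. Yap (2025) treats many weak instruments, and Lee (2018) treats strong instruments. Kleibergen and Zhan (2025) give a test that is robust to weak identification and misspecification. Its target is the continuously updated GMM estimand, whose causal interpretation is subject to Kolesár's objection. Andrews (2019) studies the population geometry of the LIML estimand. Criterion (1) is a sampling analogue of the weak causality criterion of Blandhol et al. (2022). We know of no earlier coverage guarantee for the CLR or LM set when the LATEs differ.

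Under constant effects, Andrews, Moreira and Stock (2006) find numerically that CLR is close to a power envelope, and Mikusheva (2010) derives the shape of the CLR set. Representing coefficients as angles follows Hillier (1990) and Chamberlain (2007). Our reflection step is a two-point rearrangement in the style of Baernstein and Taylor (1976).

**Roadmap.** Section 2 sets out the model and its angular representation. Section 3 gives the coverage theorems and their sharpness. Section 4 treats power, heteroskedasticity and feasible inference. Section 5 concludes. Proofs are in Appendix A.

## 2 Set-up and Notation

**Fundamentals.** We observe an outcome $Y$, a binary treatment $D$, a discrete instrument, and possibly discrete covariates that define strata. A *cell* $j$ is an instrument value within a stratum. Write $y_j=\mathbb E[Y\mid j]$, $p_j=\mathbb E[D\mid j]$ and $\Omega_j=\operatorname{Var}[(Y,D)\mid j]\succ0$.

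**Assumption LATE.** *Within each stratum, the instrument is independent of potential outcomes and potential treatments, and affects $Y$ only through $D$. For any two cells $j,l$ of a stratum, either $D(j)\ge D(l)$ a.s. or $D(j)\le D(l)$ a.s. At least one such pair has $p_j\ne p_l$.*

The direction of monotonicity need not be known. By Imbens and Angrist (1994), two cells of a stratum satisfy $y_j-y_l=\beta_{jl}(p_j-p_l)$. Here $\beta_{jl}$ is a LATE if $p_j\neq p_l$, and both sides vanish otherwise. Let $\mathcal H=[\underline\beta,\overline\beta]$ be the convex hull of these LATEs.

**Observed moments.** Let the $k\geq2$ rows of $B$ form a basis of the within-stratum contrasts. The reduced form and first stage are $\delta=By$ and $\gamma=Bp$. Assumption LATE enters the exact results only through the next lemma, a form of the inequality of Bhatia and Davis (2000).

**Lemma HI (Hull Inequality).** *If $\mathcal H\subseteq[a,b]$ and $\Pi$ is a positive definite diagonal matrix, then*
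$$(\delta-a\gamma)'(B\Pi^{-1}B')^{-1}(\delta-b\gamma)\le0.$$

*Proof.* See Appendix A.1.

Except in Proposition UA, we work in the Gaussian experiment. The cell means $(\hat y_j,\hat p_j)$ are independent and normal with known covariances $\Omega_j/n_j$, and $(\hat\delta,\hat\gamma)=(B\hat y,B\hat p)$. Until Theorem HET we also take $\Omega_j=\Omega$. Normalizing $B\operatorname{diag}(1/n_j)B'=I_k$ gives

$$
(\hat\delta',\hat\gamma')'\sim N\big((\delta',\gamma')',\ \Omega\otimes I_k\big). \tag{3}
$$

Without strata, (3) is the weak-instrument limit of the LATE model and needs no homoskedasticity assumption (Vestre, 2026, proof of Lemma PD). As in that paper, define

$$
\beta_{\rm ols}=\frac{\Omega_{12}}{\Omega_{22}},\qquad h^2=\frac{\Omega_{11}}{\Omega_{22}}-\beta_{\rm ols}^2,\qquad \beta=\frac{\gamma'\delta}{\gamma'\gamma},\qquad \nu^2=\frac{\|\delta-\beta\gamma\|^2}{\|\gamma\|^2}.
$$

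Thus $\beta$ is the TSLS estimand and $\nu$ measures the dispersion of effects. Throughout, $\alpha\in(0,1)$ and $z=\Phi^{-1}(1-\alpha/2)$.

**Angular representation.** Identify a coefficient $\beta_0$ with the angle
$$\phi(\beta_0)=\arctan\frac{\beta_0-\beta_{\rm ols}}h .$$
Angles are taken modulo $\pi$, so they form a circle on which $\pm\pi/2$ represents $\beta_0=\infty$. Let

$$
X=\Omega_{22}^{-1/2}\Big[\hat\gamma,\ \frac{\hat\delta-\beta_{\rm ols}\hat\gamma}{h}\Big],\qquad T(\phi)=X\binom{\cos\phi}{\sin\phi},\qquad S(\phi)=X\binom{-\sin\phi}{\cos\phi}.
$$

For each $\phi$, the vectors $S(\phi)$ and $T(\phi)$ are independent and normal with identity covariance. Denote their means by $s(\phi)$ and $t(\phi)$. These are Moreira's statistics. In particular, $S(\phi(\beta_0))$ is a positive multiple of $\hat\delta-\beta_0\hat\gamma$.

**Definition BR (Bracket).** *An arc $[\phi_a,\phi_b]$ of width $\theta=\phi_b-\phi_a\in[0,\pi)$ is a bracket if $s(\phi_a)'s(\phi_b)\le0$.*

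A bounded interval $[a,b]$ is a bracket exactly when $(\beta-a)(b-\beta)\ge\nu^2$. Three brackets matter below:

- the hull $\mathcal H$, by Lemma HI;
- the interval $[\beta-\nu,\beta+\nu]$;
- the half-line $[a,\infty]$, for any $a\le\beta$.

The width of $[a,b]$ has a direct meaning: $\cos\theta$ is the within-cell correlation between $Y-aD$ and $Y-bD$. If $\phi_m$ is the midpoint of the arc, the bracket inequality reads

$$
\|s(\phi_m)\|\cos(\theta/2)\ \le\ \|t(\phi_m)\|\sin(\theta/2). \tag{4}
$$

Let $\lambda_1\ge\lambda_2$ be the eigenvalues of $X'X$ and put $r=\lambda_1-\lambda_2$. The angle $\hat\phi$ of the leading eigenvector is that of the LIML estimator. Then

$$
q(\phi)\equiv\|T(\phi)\|^2=\lambda_1-r\sin^2(\hat\phi-\phi),\qquad S(\phi)'T(\phi)=\tfrac r2\sin2(\hat\phi-\phi). \tag{5}
$$

The likelihood ratio statistic is $\lambda_1-q(\phi)$. Let $c(q)$ be its $1-\alpha$ quantile given $q(\phi)=q$ when $s(\phi)=0$, and put $G(q)=q+c(q)$. The two confidence sets are

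$$
\mathcal C_{\rm CLR}=\{\phi:\lambda_1\le G(q(\phi))\},\qquad \mathcal C_{\rm LM}=\{\phi:|K(\phi)|\le z\},\qquad K(\phi)=\frac{S(\phi)'T(\phi)}{\|T(\phi)\|}.
$$

The first two parts of the next lemma are known (Mikusheva, 2010).

**Lemma CS (Shape of the CLR Set).**

1. *The function $c$ decreases from $\chi^2_{k,1-\alpha}$ to $z^2$. The function $G$ is strictly increasing and 1-Lipschitz.*
2. *$\mathcal C_{\rm CLR}$ is a closed arc centered at $\hat\phi$ with half-width $\hat w\in(0,\pi/2]$. For $v\in(0,\pi/2]$, we have $\hat w<v$ if and only if $\lambda_1>G(\lambda_1-r\sin^2v)$.*
3. *For fixed $\lambda_1+\lambda_2$, the half-width $\hat w$ is nonincreasing in $r$.*

*Proof.* See Appendix A.2.

## 3 On the Causal Coverage of Weak-Instrument Robust Tests

The Anderson–Rubin set does not have causal coverage. Its statistic has minimum $\lambda_2$, so the set is empty with probability tending to one when $\nu>0$ and the instruments become strong. The CLR and LM sets behave differently because of the following comparison.

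**Lemma AL (Alignment).** *Let $S\sim N(s,I_k)$ and $T\sim N(t,I_k)$ be independent. Let $f(\|S\|,\|T\|,S'T)$ be bounded, measurable and nondecreasing in its last argument. For given $\|s\|$ and $\|t\|$, the expectation of $f$ is largest when $s$ and $t$ point in the same direction.*

*Proof.* See Appendix A.3.

Aligned means describe a model with constant effects, in which the tests are exact. The remaining task is to show that missing a bracket is a monotone event. This gives the main result.

**Theorem CLR (Causal Coverage of the CLR Set).** *In model (3), take any $k\ge2$, any mean, and any bracket $A$ with midpoint $\phi_m$ and width $\theta$. Let $\psi\in(-\pi/2,\pi/2]$ equal $\hat\phi-\phi_m$ modulo $\pi$. For each choice of sign,*
$$
\mathbb P\big[\pm\psi>\theta/2+\hat w,\ \ \hat w+\theta<\pi/2\big]\le\alpha/2 .
$$
*Consequently,*
$$
\mathbb P\big[\mathcal C_{\rm CLR}\cap A=\emptyset,\ \ \hat w+\theta<\pi/2\big]\le\alpha .
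$$

*Proof.* See Appendix A.4.

To turn the theorem into a procedure, choose a bound $R<2h$ on the spread of the LATEs. Let $\mathcal C_R$ equal $\mathcal C_{\rm CLR}$ if $\hat w+2\arctan(R/2h)<\pi/2$, and the whole line otherwise.

**Corollary CI (Confidence Intervals).**

1. *If $\overline\beta-\underline\beta\le R$, then $\mathcal C_R$ has causal coverage. It equals $\mathcal C_{\rm CLR}$ whenever the length $L$ of that set satisfies $R(R+2L)<4h^2$.*
2. *If $2\nu\le R$, then with probability at least $1-\alpha$ the TSLS estimand lies within $\nu$ of $\mathcal C_R$.*
3. *Let heterogeneity be unrestricted. If $\beta>\beta_{\rm ols}$, then*
$$\mathbb P\big[\hat\beta_{\rm LIML}\ge\beta_{\rm ols},\ \sup\mathcal C_{\rm CLR}<\beta\big]\le\alpha/2,$$
*and symmetrically if $\beta<\beta_{\rm ols}$.*

*Proof.* See Appendix A.5.

Part 1 gives (2). Parts 2 and 3 limit the overrejection found by Vestre (2026). The CLR set may miss the TSLS estimand, but with probability $1-\alpha$ it misses by at most $\nu$. Its endpoint facing away from OLS remains a valid bound, in the sense of part 3.

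The population version of the theorem is elementary. If $\theta<\pi/2$, then (4) gives $2|s't|/(\|t\|^2-\|s\|^2)\le\tan\theta$ at the midpoint, so the LIML estimand lies in the bracket. For a binary outcome, $\theta<\pi/2$ holds automatically when $\Omega_{11}>\Omega_{22}$, because $Y+D$ and $Y-D$ are then positively correlated. Examples in which LIML leaves the hull thus need $R>2h$. In Example 1 of Ding and Yap (2026), $R=2$, while the pooled covariance gives $h\approx0.26$.

The trade-off between $\hat w$ and $\theta$ cannot be improved in a statement that covers all levels.

**Proposition SH (Sharpness).** *Fix $k\ge2$, $\theta\in(0,\pi)$ and $v>0$ with $v+\theta>\pi/2$. There are means, depending on $\alpha$, for which $\mathcal H$ has width $\theta$ and*
$$
\alpha^{-1}\,\mathbb P\big[\mathcal C_{\rm CLR}\cap\mathcal H=\emptyset,\ \hat w<v\big]\to\infty\qquad\text{as }\alpha\to0 .
$$

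*Proof.* See Appendix A.6.

The LM set needs neither a modification nor a bound on heterogeneity.

**Theorem LM (Causal Coverage of the LM Set).** *In model (3), every bracket $A$ satisfies $\mathbb P[\mathcal C_{\rm LM}\cap A\ne\emptyset]\ge1-\alpha$.*

*Proof.* See Appendix A.7.

The theorem concerns the whole LM set, including its piece around the maximizer of the Anderson–Rubin statistic. That piece is often discarded. When $\theta\ge\pi/2$, it may be the piece that meets the hull.

## 4 Power, Heteroskedasticity and Feasible Inference

**The price of heterogeneity.** The right angle is also a boundary for all other tests. To show this we let $k\to\infty$ and average power over a normal first stage, as in Chamberlain and Imbens (2004).

Fix an arc $A=[\phi_a,\phi_a+\theta]$ with $\theta\in(0,\pi)$, and fix $\ell,\Delta>0$. Let $P_k$ be the law of $X$ when effects are constant at the angle
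$$\phi_k=\phi_a-\frac{\Delta\sqrt{1+\ell}}{\ell\sqrt k},$$
so that $s(\phi_k)=0$, and $t(\phi_k)$ is drawn from $N(0,\ell I_k)$.

**Proposition PH (Price of Heterogeneity).**

1. *Under $P_k$, $\hat w\to0$ in probability and $P_k[\mathcal C_{\rm CLR}\cap A=\emptyset]\to\Phi(\Delta-z)$.*
2. *Consider any sequence of tests that reject with probability at most $\alpha'$ whenever $A$ is a bracket. The limit superior of their power under $P_k$ is at most*
$$
\Phi\big(\Delta/\varsigma-\Phi^{-1}(1-\alpha')\big),\qquad \varsigma^2=1+\frac{2\min(\cot\theta,0)^2}{1+\ell}.
$$

*Proof.* See Appendix A.8.

For $\theta<\pi/2$ we have $\varsigma=1$. The one-sided test in Theorem CLR then attains the bound at $\alpha'=\alpha/2$, with the same power as the ordinary CLR test. For $\theta>\pi/2$, no test that is valid for all brackets can match that power.

An upper confidence bound for the TSLS estimand yields a test of the bracket $[a,\infty]$. If $\omega=\beta_{\rm ols}-a>0$, this bracket is wider than a right angle, and
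$$\varsigma^2=1+\frac{2\omega^2}{h^2(1+\ell)}.$$
Every procedure that covers the TSLS estimand therefore loses at least the factor $\varsigma$ on the side facing OLS. This factor is unbounded in $\omega/h$. Its square is the familiar ratio of the many-instrument variances of bias-corrected TSLS and LIML (see Bekker, 1994).

**Covariates and heteroskedasticity.** Now let the $\Omega_j$ be arbitrary, and consider the robust LM statistic of Kleibergen (2005). At a value $\beta_0$, define

$$
\hat g=\hat\delta-\beta_0\hat\gamma,\qquad V=\operatorname{Var}[\hat g],\qquad \tilde\gamma=\hat\gamma-\operatorname{Cov}[\hat\gamma,\hat g]V^{-1}\hat g,
$$
$$
\hat\sigma(\beta_0)=(\tilde\gamma'V^{-1}\tilde\gamma)^{-1/2},\qquad K(\beta_0)=\hat\sigma(\beta_0)\,\tilde\gamma'V^{-1}\hat g .
$$

Here $\hat\sigma$ is the standard error with the null imposed. Given $R>0$, let

$$
\tau(\beta_0)=\min_j\frac{\operatorname{Var}[Y-\beta_0D\mid j]-R\,\big|\operatorname{Cov}[Y-\beta_0D,D\mid j]\big|}{R\operatorname{Var}[D\mid j]} .
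$$

Completing the square gives $\tau(\beta_0)\ge(4\min_jh_j^2-R^2)/(4R)$, where $h_j$ is computed from $\Omega_j$. Put $m_\alpha=\Phi'(z)/\Phi(-z)$, which is about $2.34$ at the 5% level. We enlarge the LM set by the values at which the standard error is large:

$$
\mathcal K_\varepsilon=\{\beta_0:\ |K(\beta_0)|\le z\ \text{ or }\ m_\alpha\hat\sigma(\beta_0)\ge\varepsilon\,\tau(\beta_0)\}.
$$

**Theorem HET (Heteroskedasticity).** *Suppose $\overline\beta-\underline\beta\le R$.*

1. *If $\Omega_j$ is constant within each stratum, then $\mathbb P[\mathcal K_2\cap\mathcal H=\emptyset]\le\alpha$.*
2. *For arbitrary $\Omega_j$ and $\varepsilon\in(0,1]$, we have $\mathbb P[\mathcal K_\varepsilon\cap\mathcal H=\emptyset]\le\alpha(1+\varepsilon/6)$.*

*Proof.* See Appendix A.9.

Part 1 covers the weak-instrument limit of a stratified design, such as judges randomized within courts. In part 2, a nominal error rate of 5% is at most 5.84%, and a slightly smaller nominal level restores exact validity.

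**Feasible inference.** Finally, we drop normality and known variances. Take one stratum, fix $k$, and condition on the cell sizes $n_j$, with $n=\sum_jn_j$ and i.i.d. sampling within cells. Write $B=U\operatorname{diag}(\sqrt{n_j})$, where $U$ has orthonormal rows. Let $\Omega=\sum_jn_j\Omega_j/n$, and compute $\hat h$, $\hat\phi$ and $\hat w$ from its sample analogue $\hat\Omega$.

Strong instruments can generate heteroskedasticity, so we rescale the half-width by a ratio of robust to conventional variances. With $\hat e=T(\hat\phi)/\|T(\hat\phi)\|$ and $\hat b\propto(1,-\hat\beta_{\rm LIML})'$, set

$$
\hat\kappa=\sum_j(U'\hat e)_j^2\,\frac{\hat b'\hat\Omega_j\hat b}{\hat b'\hat\Omega\hat b},\qquad \tilde w=\sqrt{\hat\kappa}\,\hat w .
$$

Let $\hat{\mathcal C}_R$ be the arc $\hat\phi\pm\tilde w$ if $\tilde w+2\arctan(R/2\hat h)<\pi/2$, and the whole line otherwise. With weak instruments $\hat\kappa\to1$, so the rescaling is asymptotically inactive.

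**Proposition UA (Uniform Asymptotic Coverage).** *Fix $R\ge0$ and $\epsilon>0$. Consider all designs that satisfy Assumption LATE and*
$$n_j\ge\epsilon n,\qquad \mathbb E[Y^4\mid j]\le1/\epsilon,\qquad \Omega_j\succeq\epsilon I,\qquad \overline\beta-\underline\beta\le R\le2h-\epsilon .$$
*Then $\liminf_n\inf\mathbb P[\hat{\mathcal C}_R\cap\mathcal H\neq\emptyset]\ge1-\alpha$, where the infimum is over these designs.*

*Proof.* See Appendix A.10.

## 5 Conclusion

The CLR and LM tests fail as tests of the TSLS estimand, but their confidence sets still contain a convex average of LATEs at the nominal rate. For CLR this holds up to a sharp boundary, which for a binary treatment is reached only when the spread of the LATEs or the length of the interval amounts to several outcome standard deviations. A researcher who needs the TSLS weights should use a test designed for them. A researcher who needs some convex average of LATEs can keep CLR and its greater power.

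Two questions remain open. Our exact CLR result uses the Kronecker form, and with general heteroskedasticity we have a result only for LM. We also do not treat clustering across instrument cells.

## A Proofs

### A.1 Proof of Lemma HI

Let $F$ be the matrix of stratum indicators and write $\Pi=\operatorname{diag}(\pi_j)$. The columns of $\Pi^{-1/2}B'$ and $\Pi^{1/2}F$ span orthogonal complements. Hence
$$B'(B\Pi^{-1}B')^{-1}B=\Pi-\Pi F(F'\Pi F)^{-1}F'\Pi .$$
The expression in the lemma is therefore a sum of weighted within-stratum covariances of $y-ap$ and $y-bp$. Written in pairs, it equals

$$
\sum_{\text{strata }C}\ \sum_{j<l\text{ in }C}\frac{\pi_j\pi_l}{\sum_{i\in C}\pi_i}\,(p_j-p_l)^2(\beta_{jl}-a)(\beta_{jl}-b).
$$

Every term is nonpositive. ∎

### A.2 Proof of Lemma CS

Write $\|S\|^2=K^2+J$. If $s(\phi)=0$, then given $T$ the variables $K\sim N(0,1)$ and $J\sim\chi^2_{k-1}$ are independent. For $c>0$, the inequality $\lambda_1\le q+c$ is equivalent to $c(q+c-K^2-J)\ge qK^2$. So $c(q)$ is the unique solution of

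$$
\mathbb P\Big[\frac{K^2}{c}+\frac{J}{q+c}\le1\Big]=1-\alpha . \tag{6}
$$

The probability is strictly increasing in each of the denominators $c$ and $G=q+c$. As $q$ increases, these must therefore move in opposite directions, so $c$ falls and $G$ rises. Thus $0<G(q')-G(q)<q'-q$ for $q'>q$. The values of $c$ at $0$ and $\infty$ follow from (6). This proves part 1.

Part 2 follows from part 1 and (5). If $r=0$, every angle is accepted and $\hat w=\pi/2$.

For part 3, put $N=\lambda_1+\lambda_2$. Then $\hat w<v$ exactly when
$$\frac{N+r}2-G\Big(\frac{N+r\cos2v}2\Big)>0 .$$
The left side is nondecreasing in $r$ because $G$ is 1-Lipschitz. ∎

### A.3 Proof of Lemma AL

If $t=0$, the claim follows from rotation invariance. Otherwise let $s^*=\|s\|t/\|t\|$, and suppose $s\ne s^*$. Put $e=(s^*-s)/\|s^*-s\|$. Then $e't\ge0$ and $e's^*=-e's\equiv m>0$.

Condition on $|e'S|$, on $|e'T|$, and on the projections of $S$ and $T$ orthogonal to $e$. These variables have the same joint law under $(s,t)$ as under $(s^*,t)$. They determine $\|S\|$ and $\|T\|$. Given them, $f$ is a nondecreasing function of the sign of $(e'S)(e'T)$.

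Under $(s^*,t)$, that sign has conditional mean
$$\tanh(m|e'S|)\,\tanh\big((e't)\,|e'T|\big)\ge0 .$$
Under $(s,t)$, its conditional mean is the negative of this. The conditional expectation of $f$ is thus at least as large under $(s^*,t)$. ∎

### A.4 Proof of Theorem CLR

Measure angles from $\phi_m$ and put $\eta=\theta/2$. We may assume $\eta<\pi/4$, since otherwise the events are empty. Write $S,T,s,t$ for the values at angle $0$, and define

$$
N=\|T\|^2+\|S\|^2,\qquad d=\|T\|^2-\|S\|^2,\qquad x=2S'T .
$$

Then

$$
(d,x)=r(\cos2\psi,\sin2\psi),\qquad \lambda_1=\frac{N+r}2,\qquad q(\phi)=\frac{N+d\cos2\phi+x\sin2\phi}{2}. \tag{7}
$$

Let $E=\{\psi>\eta+\hat w,\ \hat w<\pi/2-2\eta\}$.

**Step 1: for fixed $(N,d)$, the indicator of $E$ is nondecreasing in $x$.** Suppose $E$ holds at $x_0$, and let $x_1>x_0$ be feasible. Since $\psi(x_0)>0$, we have $x_0\ge0$. So $r$ increases on $[x_0,x_1]$, and $\hat w$ is nonincreasing there by Lemma CS. Hence $\hat w<\pi/2-2\eta$ on all of $[x_0,x_1]$. It remains to show that $\psi>\eta+\hat w$ at $x_1$.

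If $d\ge0$, then $\psi$ is nondecreasing on $[x_0,x_1]$ and we are done.

If $d<0$, then $\psi$ is continuous and decreasing on $[x_0,x_1]$, with values in $(\pi/4,\pi/2]$. At any point of this interval where $\psi\ge\pi/2-\eta$, the bound on $\hat w$ gives $\psi>\eta+\hat w$. We may therefore assume $\psi(x_1)<\pi/2-\eta$.

Let $x_*$ be the first point of $[x_0,x_1]$ at which $\psi\le\pi/2-\eta$. Either $x_*=x_0$ or $\psi(x_*)=\pi/2-\eta$. In both cases $E$ holds at $x_*$. So the angle $\eta$ is rejected there, that is, $\lambda_1>G(q(\eta))$.

On $[x_*,x_1]$ we have $\pi/2<2\psi\le\pi-2\eta$. By (7),

$$
\frac{\partial\lambda_1}{\partial x}=\frac{\sin2\psi}2\ \ge\ \frac{\sin2\eta}2=\frac{\partial q(\eta)}{\partial x}\ \ge\ 0 .
$$

Since $G$ is 1-Lipschitz, $\lambda_1-G(q(\eta))$ is nondecreasing on this interval. Thus $\eta$ is still rejected at $x_1$. As $0<\psi(x_1)-\eta\le\pi/2$, this means $\psi-\eta>\hat w$ at $x_1$.

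**Step 2: reduction to constant effects.** By Step 1 and Lemma AL, $\mathbb P[E]$ is at most its value at the means $(\|s\|e,\|t\|e)$, where $e$ is a unit vector. By (4), there is $\eta_0\in[0,\eta]$ with
$$\|s\|\cos\eta_0=\|t\|\sin\eta_0 .$$
At the aligned means, $s(\eta_0)=0$. The CLR test therefore rejects $\eta_0$ with probability exactly $\alpha$.

Changing the sign of $S(\eta_0)$ preserves both the distribution of the data and this rejection event. So the probability that $\eta_0$ is rejected and $S(\eta_0)'T(\eta_0)\ge0$ equals $\alpha/2$.

On $E$ we have $\hat w<\psi-\eta_0\le\pi/2$. Hence $\eta_0$ is rejected, and $S(\eta_0)'T(\eta_0)\ge0$ by (5). It follows that $\mathbb P[E]\le\alpha/2$.

**Step 3: the other side.** Replacing $S$ by $-S$ preserves (4) and $\hat w$, and reflects all angles. This gives the bound for $-\psi$. Finally, the arcs $\mathcal C_{\rm CLR}$ and $A$ are disjoint exactly when $|\psi|>\eta+\hat w$. ∎

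### A.5 Proof of Corollary CI

The derivative of $\phi(\beta_0)$ is a decreasing function of $|\beta_0-\beta_{\rm ols}|$. An interval of length $R$ therefore has width at most $2\arctan(R/2h)$. If $\mathcal C_R$ misses a bracket of length at most $R$, then $\mathcal C_R=\mathcal C_{\rm CLR}$ and $\hat w+\theta<\pi/2$. Theorem CLR, applied to $\mathcal H$ and to $[\beta-\nu,\beta+\nu]$, gives the coverage claims in parts 1 and 2.

By the same bound on widths, a CLR set of finite length $L$ has $\tan\hat w\le L/2h$. It is left unchanged if
$$\frac L{2h}<\cot\Big(2\arctan\frac R{2h}\Big)=\frac{4h^2-R^2}{4hR},$$
which is the condition $R(R+2L)<4h^2$.

For part 3, use the bracket $[\phi(\beta),\pi/2]$, which has width $\theta=\pi/2-\phi(\beta)$. On the stated event, $\hat\phi\ge0$ and $\hat\phi+\hat w<\phi(\beta)$. Hence $\hat w+\theta<\pi/2$ and $-\pi/2<\hat\phi-\phi_m<-\theta/2-\hat w$. The one-sided bound in Theorem CLR applies. ∎

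### A.6 Proof of Proposition SH

Center the arc at $0$ and put $\eta=\theta/2$. The hypotheses allow us to choose $\psi_0$ with
$$\max(\eta,\ \pi/2-\eta)<\psi_0<\min(\pi/2,\ \eta+v).$$
Let $X_0$ be a $k\times2$ matrix with $(\lambda_1,\lambda_2)=(1+\epsilon,\epsilon)$ and leading angle $\psi_0$. Denote its columns by $T_0$ and $S_0$. Its likelihood ratio statistic at $\eta$ equals $\sin^2(\psi_0-\eta)$. Define

$$
\rho(\epsilon)=\|S_0\|\cos\eta-\|T_0\|\sin\eta=\sqrt{\sin^2\psi_0+\epsilon}\,\cos\eta-\sqrt{\cos^2\psi_0+\epsilon}\,\sin\eta .
$$

Then $\rho(0)=\sin(\psi_0-\eta)$ and $\rho'(0)=\cos(\psi_0+\eta)/\sin2\psi_0<0$. Fix $\epsilon>0$ such that $0<\rho<\sin(\psi_0-\eta)$. Let $M_0$ have columns

$$
t=T_0+\rho\sin\eta\,\frac{T_0}{\|T_0\|},\qquad s=S_0-\rho\cos\eta\,\frac{S_0}{\|S_0\|}.
$$

Then $\|X_0-M_0\|_F=\rho$, the matrix $M_0$ has rank two, and (4) holds with equality.

Equality in (4) means $s(\eta)\perp s(-\eta)$. Rotate the instruments so that these two vectors lie along the first two coordinate axes. Then $M_0$ describes $k$ strata with one binary instrument each. Two strata have LATEs at the angles $\pm\eta$, and the others have no first stage. So $\mathcal H=[-\eta,\eta]$.

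Rescale $X_0$ and $M_0$ so that $\rho<1<\lambda_1-q(\eta)$. There are a ball $O$ around $X_0$ and a number $\epsilon'>0$ such that, on $O$,

$$
\|X-M_0\|_F^2\le1-\epsilon',\qquad \lambda_1-q(\eta)\ge1+\epsilon',\qquad \eta<\psi<\min(\pi/2,\eta+v).
$$

Take the mean to be $zM_0$. As $\alpha\to0$, we have $c(q)\le\chi^2_{k,1-\alpha}=z^2(1+o(1))$. For small $\alpha$, every $X\in zO$ therefore rejects $\eta$. This gives $\hat w<\psi-\eta<v$, so the CLR set misses $\mathcal H$. Finally,

$$
\mathbb P[X\in zO]\ge(2\pi)^{-k}z^{2k}\operatorname{vol}(O)\,e^{-(1-\epsilon')z^2/2},\qquad\text{while}\qquad \alpha\le e^{-z^2/2}.\quad ∎
$$

### A.7 Proof of Theorem LM

Almost surely $X$ has rank two, so $K$ is continuous. By (5), it vanishes at $\hat\phi$ and at $\hat\phi+\pi/2$. A closed arc of width at least $\pi/2$ contains one of these two points, which settles that case.

Let $\theta<\pi/2$, and use the notation of Appendix A.4, including $\eta_0$. If $\mathcal C_{\rm LM}$ misses $A$, then either $K>z$ on all of $A$ or $K<-z$ on all of $A$. By reflection, it suffices to show that

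$$
E'=\{K(\eta_0)>z,\ \ S(-\eta_0)'T(-\eta_0)>0\}
$$

has probability at most $\alpha/2$.

We have $2S(\phi)'T(\phi)=x\cos2\phi-d\sin2\phi$. The second condition in $E'$ is thus $x\cos2\eta_0+d\sin2\eta_0>0$, and it persists as $x$ increases. By (7), the derivative $\partial K(\eta_0)/\partial x$ has the sign of

$$
2\cos2\eta_0\,(N+d\cos2\eta_0)+\sin2\eta_0\,(x\cos2\eta_0+d\sin2\eta_0).
$$

Since $N\ge|d|$, this is nonnegative under the second condition. So the indicator of $E'$ is nondecreasing in $x$. By Lemma AL, $\mathbb P[E']$ is at most its value at the aligned means. There $K(\eta_0)\sim N(0,1)$, so $\mathbb P[E']\le\alpha/2$. ∎

### A.8 Proof of Proposition PH

**Part 1.** Under $P_k$, the rows of $[T(\phi_k),S(\phi_k)]$ are i.i.d. $N(0,\operatorname{diag}(1+\ell,1))$. Hence $\lambda_1/k\to1+\ell$ and $r/k\to\ell$ in probability. By (5),
$$\sqrt k(\hat\phi-\phi_k)\Rightarrow N\big(0,(1+\ell)/\ell^2\big).$$
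If $q/k\to1+\ell$, then (6) gives $c(q)\to z^2(1+\ell)/\ell$. Part 2 of Lemma CS then yields $\sqrt k\,\hat w\to z\sqrt{1+\ell}/\ell$ in probability. Up to an event of vanishing probability, the set misses $A$ exactly when $\hat\phi+\hat w<\phi_a$. The probability of this event tends to $\Phi(\Delta-z)$.

**Part 2.** Write $s$ and $t$ for the means at $\phi_a$. Then $A$ is a bracket exactly when $s't\ge\|s\|^2\cot\theta$. Put $\chi=-\cot\theta\sqrt{2/(1+\ell)}$, and choose $x_2>0$ and $x_1<\chi x_2$. Draw the rows of $[t,s]$ independently from $N(0,\Psi_k)$, where

$$
\Psi_k=\begin{pmatrix}\ell&-x_1\sqrt{(1+\ell)/k}\\ -x_1\sqrt{(1+\ell)/k}&x_2\sqrt{2/k}\end{pmatrix}.
$$

This matrix is positive definite for large $k$. By Chebyshev's inequality, $s't/\sqrt k\to-x_1\sqrt{1+\ell}$ and $\|s\|^2/\sqrt k\to\sqrt2\,x_2$ in probability. So $A$ is a bracket with probability tending to one. The tests therefore reject with probability at most $\alpha'+o(1)$ under this mixture.

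Under the mixture, the rows of $[T/\sqrt{1+\ell},\,S]$ are i.i.d. centered normal with covariance

$$
I_2+\frac1{\sqrt k}\begin{pmatrix}0&-x_1\\-x_1&\sqrt2\,x_2\end{pmatrix}.
$$

Under $P_k$ the same holds with $(x_1,x_2)=(\Delta,0)$, up to an error $O(1/k)$ in the covariance. The normal covariance model is locally asymptotically normal, with identity information for $(x_1,x_2)$ (van der Vaart, 1998, Theorem 7.2). The Neyman–Pearson lemma bounds the limiting power by
$$\Phi\big(\|(x_1-\Delta,\,x_2)\|-\Phi^{-1}(1-\alpha')\big).$$
Over the permitted $(x_1,x_2)$, the infimum of this norm is $\Delta$ if $\chi\le0$, and $\Delta/\sqrt{1+\chi^2}$ if $\chi>0$. ∎

### A.9 Proof of Theorem HET

If $\mathcal K_\varepsilon$ misses $\mathcal H$, then $K$ is continuous on $\mathcal H$ and $|K|>z$ there, so its sign is constant. Hence $K(\underline\beta)<-z$ or $K(\overline\beta)>z$, and $m_\alpha\hat\sigma<\varepsilon\tau$ at that endpoint. Replacing $Y$ by $-Y$ exchanges the two cases. We evaluate everything at $\underline\beta$ and bound the probability of

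$$
E''=\{K<-z,\ \ m_\alpha\hat\sigma<\varepsilon\tau\}.
$$

We may assume $\tau>0$, since otherwise $E''$ is empty.

**A moment inequality.** Let $g=\delta-\underline\beta\gamma$, $f=V^{-1}g$ and $u=f'\tilde\gamma$. The matrix $V$ has the form $B\Pi^{-1}B'$ with $\Pi$ diagonal. Lemma HI gives $(\overline\beta-\underline\beta)f'\gamma\ge f'g$. Either $f=0$ or $f'g>0$, and in both cases
$$Rf'\gamma\ \ge\ f'g=\operatorname{Var}[f'\hat g].$$
Also $\mathbb E[u]=f'\gamma-\operatorname{Cov}[f'\hat\gamma,f'\hat g]$. Therefore

$$
\mathbb E[u]\ \ge\ \frac{\operatorname{Var}[f'\hat g]}R-\operatorname{Cov}[f'\hat\gamma,f'\hat g]\ \ge\ \tau\operatorname{Var}[f'\hat\gamma]\ \ge\ \tau\operatorname{Var}[u]. \tag{8}
$$

The second inequality holds cell by cell, by the definition of $\tau$. The third holds because $u$ is a regression residual of $f'\hat\gamma$.

**A conditional bound.** The vectors $\hat g$ and $\tilde\gamma$ are independent. Given $\tilde\gamma$, we thus have $K\sim N(\hat\sigma u,1)$. Concavity of $\log\Phi$ gives

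$$
\mathbb P[K<-z\mid\tilde\gamma]=\Phi(-z-\hat\sigma u)\le\tfrac\alpha2\,e^{-m_\alpha\hat\sigma u}. \tag{9}
$$

**Part 1.** The statistics do not depend on the choice of basis $B$. Choose it stratum by stratum, normalized as in (3). The blocks $\tilde\gamma_C\sim N(\mu_C,v_CI)$ are then independent, and $\hat\sigma$ depends only on their norms. Applying the argument for (8) within each stratum gives $f_C'\mu_C\ge\tau v_C\|f_C\|^2$.

Condition on all the norms and put $\zeta=m_\alpha\hat\sigma$. Let $\Lambda_C(\rho)$ be the average of $e^{\rho\xi_1}$ over unit vectors $\xi$ of the dimension of block $C$. This function is increasing in $\rho\ge0$, and

$$
\mathbb E\big[e^{-\zeta u}\mid\text{norms}\big]=\prod_C\frac{\Lambda_C\big(\|\tilde\gamma_C\|\,\|\mu_C/v_C-\zeta f_C\|\big)}{\Lambda_C\big(\|\tilde\gamma_C\|\,\|\mu_C/v_C\|\big)} .
$$

If $\zeta<2\tau$, then $\|\mu_C/v_C-\zeta f_C\|\le\|\mu_C/v_C\|$, so every factor is at most one. By (9), $\mathbb P[E'']\le\alpha/2$ when $\varepsilon=2$.

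**Part 2.** If $m_\alpha\hat\sigma<\varepsilon\tau$ and $\varepsilon\le1$, convexity gives
$$e^{-m_\alpha\hat\sigma u}\le1+\varepsilon\,(e^{-\tau u}-1)_+ .$$
By (8), $\tau u$ is normal with some variance $\rho^2$ and mean at least $\rho^2$. Hence

$$
\mathbb E(e^{-\tau u}-1)_+\le\tfrac12e^{-\rho^2/2}-\Phi(-\rho).
$$

The right side is largest at $\rho=\sqrt{2/\pi}$, where it equals $0.151\ldots<1/6$. By (9), $\mathbb P[E'']\le\frac\alpha2(1+\varepsilon/6)$. ∎

### A.10 Proof of Proposition UA

It suffices to show that every sequence of designs has a subsequence along which the limiting noncoverage is at most $\alpha$.

Let $M_n$ be the mean of $X$ when $X$ is standardized with the true $\Omega$, and put $m_n=\|M_n\|_F$. Pass to a subsequence on which $U$, the ratios $n_j/n$, the matrices $\Omega_j$ and the angles of $\underline\beta$ and $\overline\beta$ all converge. We may also assume that either $M_n\to M$ or $m_n\to\infty$.

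The moment bounds give $\hat\Omega_j-\Omega_j\to0$ in probability, and Lyapunov's central limit theorem applies to the cell means. Using $\hat\Omega$ multiplies $X$ on the right by $I+o_P(1)$. It thus changes all angles by $o_P(1)$, uniformly. With probability tending to one, the estimated width $\hat\theta$ of $\mathcal H$ is at most a fixed $\theta_0<\pi/2$, and $\hat\kappa$ is bounded above and away from zero.

**Case 1: $M_n\to M$.** Here $p_j-p_l\to0$ for all $j$ and $l$. By monotonicity, the potential values of $(Y,D)$ in cells $j$ and $l$ agree outside an event of probability $|p_j-p_l|$. The Cauchy–Schwarz inequality then gives $\Omega_j-\Omega_l\to0$. So $\hat\kappa\to1$, and $X$ converges in law to the Gaussian matrix of Section 2 with mean $M$. The limit of the arcs $\mathcal H$ is a bracket for $M$.

Noncoverage implies $|\psi|\ge\hat\theta/2+\tilde w$ and $\tilde w+\hat\theta\le\pi/2$. The pair $(\hat\phi,\hat w)$ is continuous in $X$ wherever $r>0$. By the portmanteau theorem, limiting noncoverage is at most the probability in Theorem CLR with its strict inequalities made weak.

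The added boundary events are null. By absolute continuity, it is enough to check this at $M=0$. There $\psi$ is uniform and independent of $(\lambda_1,\lambda_2)$, so $|\psi|=\theta/2+\hat w$ has probability zero. The eigenvalues have a joint density, and for $v<\pi/2$ the equation $\hat w=v$ determines $\lambda_2$ from $\lambda_1$. So that event is also null. Theorem CLR now gives the bound $\alpha$.

**Case 2: $m_n\to\infty$.** Work in the coordinates defined by $\hat\Omega$. In these coordinates, $\mathcal H$ is exactly a bracket for the transformed mean. By (4), at its midpoint,
$$\|T\|^2-\|S\|^2\ge(\cos\theta_0+o_P(1))\,m_n^2 .$$
So $|\psi|<\pi/4$ with probability tending to one, and $r$ is of order $m_n^2$. Lemma CS gives $\sqrt r\,\hat w\to z$ in probability.

Now evaluate $S$, $T$, $s$ and $t$ at $\underline\beta$. By (5), a miss with $\psi<0$ implies

$$
S'T\le-(z+o_P(1))\sqrt{\hat\kappa r}. \tag{10}
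$$

The bracket inequality gives $s't\ge\|s\|^2\cot\theta_0$. Let $s_n$ and $t_n$ be the corresponding means computed with the true $\Omega$, so that $s=(1+o_P(1))s_n$ and $t=t_n+o_P(m_n)$. Pass to a subsequence on which $\|s_n\|/m_n$ converges.

If the limit is positive, then $S'T=s't+O_P(m_n)$ is positive with probability tending to one, and (10) fails.

If the limit is zero, put $e_n=t_n/\|t_n\|$. Then $r/m_n^2\to1$, $\hat\phi-\phi(\underline\beta)\to0$ and $\hat e=\pm e_n+o_P(1)$. Moreover,
$$S'T/m_n\ge e_n'(S-s)+o_P(1).$$
With $b=(1,-\underline\beta)'$, define
$$\kappa_n=\sum_j(U'e_n)_j^2\,\frac{b'\Omega_jb}{b'\Omega b}.$$
Then $\hat\kappa-\kappa_n\to0$ in probability and $e_n'(S-s)/\sqrt{\kappa_n}\Rightarrow N(0,1)$. So (10) has limiting probability at most $\alpha/2$.

A miss with $\psi>0$ is handled in the same way at $\overline\beta$. ∎
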